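# Simple Scheduling Within 17% of Optimal Mean Response Time in the M/G/1 with Job Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean response time in a preemptive M/G/1 queue where each job carries a *label*, such as a class, a size estimate, or its exact size. Label–size pairs are i.i.d. from a known distribution that satisfies a mild regularity condition. The Gittins policy is optimal in this model. For unlabeled jobs, Scully, Harchol-Balter, and Scheller-Wolf proved that *monotonic SERPT* (M-SERPT) is a 5-approximation. M-SERPT is simple in two senses: a job's priority never improves, and priorities take linear time to compute for a finitely supported distribution.

We strengthen this theorem in two ways. First, we show that *monotonic Gittins* (M-Gittins), which is simple in the same two senses, is a **1.17-approximation**, with or without labels. We find its exact worst-case ratio over label–size distributions at every load. Second, we extend the guarantee for M-SERPT itself to arbitrary labels, with ratio at most 2.8, and we prove a ratio of at most 2.59 for ordinary SERPT. A special case of the first result gives the exact worst-case ratio between preemptive shortest job first and SRPT.

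## 1 Introduction

How well a queue can be scheduled depends on what the scheduler knows. In the preemptive M/G/1 with known sizes, *shortest remaining processing time* (SRPT) minimizes mean response time [13]. With partial information, that role passes to the *Gittins* policy [5, 12]. Gittins gives each job a *rank* that depends on its label and its *age*, meaning its attained service, and serves the job of least rank. Each rank is the value of an optimal stopping problem, and a job's rank may rise and fall many times.

Scully, Harchol-Balter, and Scheller-Wolf [1] looked for a simpler policy with a guarantee. They started from *shortest expected remaining processing time* (SERPT) and replaced its rank function by its running maximum. For unlabeled jobs at load $\rho$, they bounded the approximation ratio of the resulting policy, M-SERPT, by

$$
\min\left\{\max\left\{\frac{4}{1+\sqrt{1-\rho}},\ \frac1\rho\ln\frac1{1-\rho}\right\},\ 1+\frac{4}{1+\sqrt{1-\rho}}\right\}\le 5 \tag{1.1}
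$$

[1, Theorem 5.1]. They also showed that M-SERPT can be worse than Gittins by a factor approaching 2.

No sharper analysis of M-SERPT can therefore give a constant below 2. Moreover, (1.1) says nothing about a scheduler that can tell jobs apart. This raises the following question:

> How close to optimal can an equally simple policy be, whatever the scheduler is told about each arriving job?

### 1.1 Challenges

A policy whose ranks are within a constant factor of the Gittins ranks is a constant-factor approximation [8]. This does not help here. Near a likely completion age the Gittins rank can approach zero, while a running maximum stays large.

The proof of (1.1) also does not extend directly. It compares policies one age interval at a time, using a nesting property of their "hills" and "valleys". With labels there is one age axis per label, and two policies may interleave these axes in different orders.

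### 1.2 A Better Monotonic Policy

Our strongest guarantee is for M-Gittins [3], whose rank is the running maximum of the Gittins rank. One need not compute the Gittins rank to obtain it. A single convex hull per label suffices, which takes $O(n)$ time for $n$ sorted support points (Appendix A). This matches the cost of M-SERPT.

**Table 1.** Bounds on mean response time relative to Gittins, rounded up.

| Policy | Labels | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.9$ | All loads |
|---|---|---|---|---|---|
| M-SERPT [1] | none | 2.15 | 2.35 | 3.04 | 5 |
| M-SERPT (Theorem 6.1) | arbitrary | 1.41 | 1.95 | 2.70 | 2.80 |
| SERPT (Theorem 6.1) | arbitrary | 1.41 | 1.95 | 2.49 | 2.59 |
| M-Gittins (Theorem 5.1) | arbitrary | 1.065 | 1.129 | 1.165 | **1.170** |

### 1.3 Contributions

Our results hold in the model of Section 2.

- We prove that M-Gittins is a 1.17-approximation (Section 5).
- We prove that M-SERPT and SERPT are constant-factor approximations with arbitrary labels. Both bounds are below (1.1) at every load (Section 6).
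- We deduce guarantees for preemptive shortest job first (PSJF) and multilevel processor sharing (Section 7).
- We show that, with labels allowed, the M-Gittins bound is tight at every load (Section 8).

### 1.4 Related Work

Apart from [1], the closest work is by Scully, Grosof, and Harchol-Balter [3], who introduced M-Gittins. For unlabeled jobs and certain classes of finite-variance distributions, they show that as $\rho\to1$, M-Gittins is asymptotically optimal and M-SERPT is a 2-approximation, even with multiple servers. Our bounds are for one server, but they are uniform over loads and distributions.

For known sizes, Wierman, Harchol-Balter, and Osogami [6] show that PSJF is within a factor $3/2$ of SRPT. Scully, Grosof, and Mitzenmacher [7] compare policies that use size estimates with SRPT, assuming bounded multiplicative error. We allow any error, but we assume a known distribution and compare with Gittins. Numerical evidence that SERPT performs well appears in [9].

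We borrow several tools:

- the SOAP response time formula [2];
- the Gittins game and the work integral number equality (WINE) [4, 5];
- Weber's idea of charging a job according to its worst rank so far [10];
- the weight function from randomized ski rental [11], used in Lemma 6.3.

## 2 System Model and Preliminaries

Jobs arrive as a Poisson process, and we choose the unit of time so that the arrival rate is 1. Each job has a label $L$, in a standard Borel space, and a size $X>0$. The pairs $(L,X)$ are i.i.d. and independent of the arrival times. The scheduler knows their distribution and observes labels and ages. Preemption is free. We assume $\rho=\mathbf E[X]<1$ and write

$$
\varepsilon=1-\rho,\qquad \Lambda=\ln(1/\varepsilon).
$$

A constant label gives the model of [1], and $L=X$ gives known sizes.

Let $\overline F(a)=\mathbf P\{X>a\mid L\}$ and $m(a)=\int_a^\infty\overline F$. Let $\omega\le\infty$ be the right endpoint of the conditional support, so ages lie in $[0,\omega)$. These quantities depend on the label, which we suppress. Their expectations are taken over $L$.

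**Regularity assumption.** For each label, the conditional size distribution either has finite support or satisfies the assumptions of [1]: a continuous density, with piecewise monotonic hazard rate and expected remaining size. We need this only so that the policies below fall within the SOAP framework.

### 2.1 Policies and Rank Functions

A SOAP policy [2] serves the job of least rank and breaks ties in first-come, first-served (FCFS) order.

**Definition 2.1.** Gittins ($\mathsf G$), SERPT ($\mathsf S$), M-Gittins ($\mathsf{MG}$), and M-SERPT ($\mathsf{MS}$) have the rank functions

$$
\begin{aligned}
\operatorname{rank}_{\mathsf G}(a)&=\inf_{b>a}\frac{\int_a^b\overline F}{\overline F(a)-\overline F(b)},
&\operatorname{rank}_{\mathsf{MG}}(a)&=\max_{b\le a}\operatorname{rank}_{\mathsf G}(b),\\
\operatorname{rank}_{\mathsf S}(a)&=\frac{m(a)}{\overline F(a)},
&\operatorname{rank}_{\mathsf{MS}}(a)&=\max_{b\le a}\operatorname{rank}_{\mathsf S}(b).
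\end{aligned}
$$

Throughout, $\pi$ is one of these four policies and $T_\pi$ is its steady-state response time. Each rank function is right-continuous and upper semicontinuous, and $\operatorname{rank}_\pi\ge\operatorname{rank}_{\mathsf G}$.

## 3 Key Ideas

**Compare at equal ranks.** A rank threshold $r$ has the same meaning for every label. We express mean response time through a single-job cost at each threshold (Section 4). Inequalities for this cost can be proved one label at a time.

**Reduce to known sizes.** Let $R$ be the worst Gittins rank a job ever has. We show that $R$ has the same mean as $X$ and is less variable. This reduces the comparison of M-Gittins with Gittins to an inequality about jobs of known size $R$.

**Cut the ranks at random.** In that inequality, two jobs interact through the ratio of the smaller rank to the larger. This ratio is the probability that a Poisson process on the log-rank axis does not separate them. It therefore suffices to treat separate groups of equal-size jobs, which can be done exactly.

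**Bound the tail of the worst SERPT rank.** A job whose SERPT rank exceeds $r$ has at least $r$ expected work left. Since the load is below 1, few jobs can reach such a rank, whatever the labels are.

## 4 Thresholds and Costs

### 4.1 Defining the Cost of a Threshold

**Definition 4.1.** For $r>0$, let

$$
b_\pi(a,r)=\inf\{b\in[a,\omega):\operatorname{rank}_\pi(b)>r\},
$$

with $\inf\emptyset=\omega$. Define

$$
\begin{aligned}
\overline\rho_\pi(r)&=1-\mathbf E\Big[\int_0^{b_\pi(0,r)}\overline F\Big],
&\tau_\pi(r)&=\mathbf E\Big[\int_0^\omega\Big(\int_a^{b_\pi(a,r)}\overline F\Big)\,da\Big],\\
c_\pi(a,r)&=\overline F(b_\pi(a,r))+\frac1r\int_a^{b_\pi(a,r)}\overline F,
&H_\pi(r)&=\mathbf E\Big[\int_0^\omega c_\pi(a,r)\,da\Big].
\end{aligned}
$$

Suppose we serve a job from age $a$ until it completes or its rank exceeds $r$. We pay $1/r$ per unit of service, plus 1 if the job is left unfinished. The expected payment is $c_\pi(a,r)/\overline F(a)$.

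Let $\pi'$ be the monotonic version of $\pi$, and let $b_0=b_\pi(0,r)$. Then $b_{\pi'}(a,r)=\max\{a,b_0\}$, so

$$
\overline\rho_{\pi'}=\overline\rho_\pi,\qquad
c_{\pi'}(a,r)=\begin{cases}c_\pi(a,r)&a<b_0,\\ \overline F(a)&a\ge b_0.\end{cases} \tag{4.1}
$$

Parts (a) and (b) of the next lemma are known properties of the Gittins game [4, 5].

**Lemma 4.2.** *For every label, age $a$, and threshold $r$:*

(a) $\displaystyle c_{\mathsf G}(a,r)=\min_{b\in[a,\omega]}\Big(\overline F(b)+\frac1r\int_a^b\overline F\Big)\le\overline F(a)$.

(b) $\displaystyle c_{\mathsf G}(a,r)=\int_r^\infty\Big(\int_a^{b_{\mathsf G}(a,t)}\overline F\Big)\frac{dt}{t^2}$, *and* $c_{\mathsf G}(a,0+)=\overline F(a)$.

(c) $c_{\mathsf G}(a,r)\ge\mathbf E[\min\{1,(X-a)^+/r\}\mid L]$.

*Proof.* See Appendix B.

Integrating (c) over $a$ gives

$$
\int_0^\omega c_{\mathsf G}(a,r)\,da\ \ge\ \mathbf E[\psi_r(X)\mid L]=\frac1r\int_0^r m(t)\,dt, \tag{4.2}
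$$

where

$$
\psi_r(x)=\frac1r\int_0^r(x-t)^+\,dt=\begin{cases}x^2/(2r)&x\le r,\\ x-r/2&x\ge r.\end{cases}
$$

Because $b_\pi\le b_{\mathsf G}$, we have $\overline\rho_\pi\ge\overline\rho_{\mathsf G}$ and $\tau_\pi\le\tau_{\mathsf G}$. Part (a) then gives $\overline\rho_\pi(r)\ge1-r$ and $\tau_\pi(r)\le\rho r$. The function $\overline\rho_\pi$ is right-continuous and nonincreasing, with limits 1 at $0$ and $\varepsilon$ at $\infty$. It defines two measures on $(0,\infty)$:

$$
\mu_\pi(dr)=-d\overline\rho_\pi(r),\qquad
\nu_\pi(dr)=d\Big(\frac1{\overline\rho_\pi(r)}\Big)=\frac{\mu_\pi(dr)}{\overline\rho_\pi(r)\,\overline\rho_\pi(r-)}.
$$

For $v\in(\varepsilon,1)$, let $s_\pi(v)=\inf\{r:\overline\rho_\pi(r)\le v\}$. This function is nonincreasing, takes values in $(0,\infty)$, and satisfies $\overline\rho_\pi(s_\pi(v))\le v$. For measurable $\phi\ge0$,

$$
\int\phi\,d\mu_\pi=\int_\varepsilon^1\phi(s_\pi(v))\,dv,\qquad
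\int\phi\,d\nu_\pi=\int_\varepsilon^1\phi(s_\pi(v))\,\frac{dv}{v^2}. \tag{4.3}
$$

### 4.2 Response Time Bounds

Let $R_\pi(a)=\sup_{a\le b<X}\operatorname{rank}_\pi(b)$ be a job's worst future rank, and let $R_\pi=R_\pi(0)$. For $a<X$,

$$
R_\pi(a)>r\iff X>b_\pi(a,r). \tag{4.4}
$$

Almost surely, $0<R_\pi<\infty$. Define the nondecreasing function

$$
g_\pi(r)=\frac{\tau_\pi(r)}{\overline\rho_\pi(r)\,\overline\rho_\pi(r-)},
$$

and note that $g_\pi\,d\mu_\pi=\tau_\pi\,d\nu_\pi$.

**Proposition 4.3** (SOAP formula [2, Theorem 5.5]).

$$
\mathbf E[T_\pi]\le\mathbf E[g_\pi(R_\pi)]+\mathbf E\Big[\int_0^X\frac{da}{\overline\rho_\pi(R_\pi(a)-)}\Big],
$$

*with equality if the suprema defining $R_\pi(a)$ are attained.*

In the notation of [2], $1-\overline\rho_\pi(r)$ is $\rho_0^{\rm old}[r]$, $1-\overline\rho_\pi(r-)$ is $\rho^{\rm new}[r]$, and $\tau_\pi(r)$ is $\frac12\sum_i\mathbf E[(X_i^{\rm old}[r])^2]$. When a supremum is not attained, the exact formula uses left limits throughout, which can only make it smaller.

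Substitute $1/\overline\rho_\pi(r-)=1+\nu_\pi((0,r))$ into the second term and apply (4.4). Since $\mathbf E[\int_0^\omega\overline F(b_\pi(a,r))\,da]=H_\pi(r)-\tau_\pi(r)/r$, we obtain

$$
\mathbf E[T_\pi]\le A_\pi+\mathbf E[g_\pi(R_\pi)]-\int\frac{\tau_\pi(r)}r\,\nu_\pi(dr),
\qquad\text{where } A_\pi=\rho+\int H_\pi\,d\nu_\pi. \tag{4.5}
$$

Our lower bound on Gittins follows from WINE [4, Theorem 6.3].

**Proposition 4.4.** *For each of the four policies $\pi$,*

$$
\mathbf E[T_{\mathsf G}]\ \ge\ \int_0^\infty\frac{\tau_{\mathsf G}(r)}{\overline\rho_\pi(r)}\,\frac{dr}{r^2}\ =\ \rho+\int H_{\mathsf G}\,d\nu_\pi .
$$

*Proof.* See Appendix B.

## 5 Upper Bound on M-Gittins's Approximation Ratio

Let

$$
h(y)=\frac{y-1+e^{-y}}{e^y-e^{-y}},\qquad
\beta(\rho)=\max_{n\in\{1,2,\dots\}}h\Big(\frac1n\ln\frac1{1-\rho}\Big).
$$

The maximum exists because $h>0$ and $h(0+)=0$.

**Theorem 5.1.** *For every label–size distribution in the model of Section 2,*

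$$
\frac{\mathbf E[T_{\mathsf{MG}}]}{\mathbf E[T_{\mathsf G}]}\le1+\beta(\rho)<1.17.
$$

Gittins and M-Gittins have the same $\overline\rho$, $\mu$, $\nu$, $s$, and $R$, so we drop these subscripts in this section.

### 5.1 Properties of the Worst Rank

**Lemma 5.2.** *The distribution of $R$ is $\mu(dr)/r$. Moreover, $H_{\mathsf G}(r)\ge\mathbf E[\psi_r(R)]$ for all $r$.*

*Proof.* Take $a=0$ in Lemma 4.2(b) and average over labels. By (4.4) and Tonelli's theorem,

$$
\mathbf P\{R>r\}+\frac{1-\overline\rho(r)}r=\mathbf E[c_{\mathsf G}(0,r)]
=\int_r^\infty\frac{1-\overline\rho(t)}{t^2}\,dt
=\frac{1-\overline\rho(r)}r+\int_{(r,\infty)}\frac{\mu(dt)}t .
$$

This proves the first claim. It follows that $\mathbf E[R]=\rho=\mathbf E[X]$. By Lemma 4.2(c), it also follows that

$$
\mathbf E[\min\{R,t\}]=t\,\mathbf P\{R>t\}+1-\overline\rho(t)=t\,\mathbf E[c_{\mathsf G}(0,t)]\ge\mathbf E[\min\{X,t\}].
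$$

Hence $\mathbf E[(X-t)^+]\ge\mathbf E[(R-t)^+]$ for all $t>0$. Averaging over $t\in(0,r)$ gives $\mathbf E[\psi_r(X)]\ge\mathbf E[\psi_r(R)]$, and (4.2) finishes the proof. ∎

By the first claim, the last two terms of (4.5) cancel:

$$
\mathbf E[T_\pi]\le A_\pi\qquad\text{for }\pi\in\{\mathsf G,\mathsf{MG}\}. \tag{5.1}
$$

### 5.2 Reduction to Two Integrals

For $\varepsilon<v<u<1$, let $k(u,v)=s(u)/s(v)\in(0,1]$. Integrating over this triangle, define

$$
\Delta=\frac12\iint_{v<u}\frac{k(u,v)}{u^2}\,dv\,du,\qquad
B=\Lambda+\frac12\iint_{v<u}k(u,v)\Big(\frac1{v^2}-\frac1{u^2}\Big)\,dv\,du .
$$

**Lemma 5.3.** *We have $A_{\mathsf{MG}}-A_{\mathsf G}\le\Delta$ and $\Lambda\le B\le A_{\mathsf G}\le\mathbf E[T_{\mathsf G}]$.*

*Proof.* **Step 1** (the gap). Fix a label and let $b_0=b_{\mathsf G}(0,r)$. By (4.1) and Lemma 4.2(c),

$$
\int_0^\omega\big(c_{\mathsf{MG}}(a,r)-c_{\mathsf G}(a,r)\big)\,da
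\le\mathbf E\Big[\mathbf 1\{X>b_0\}\int_{b_0}^X\Big(1-\frac{X-a}r\Big)^+da\ \Big|\ L\Big]
\le\frac r2\,\overline F(b_0).
$$

Averaging over labels and using Lemma 5.2,

$$
H_{\mathsf{MG}}(r)-H_{\mathsf G}(r)\le\frac r2\,\mathbf P\{R>r\}=\frac12\int_{(r,\infty)}\frac rt\,\mu(dt).
$$

Integrate against $\nu(dr)$ and substitute $r=s(u)$ and $t=s(v)$ using (4.3). Since $s(v)>s(u)$ implies $v<u$, the result is at most $\Delta$.

**Step 2** (the baseline). Lemma 5.2 and (4.3) give

$$
A_{\mathsf G}\ge\rho+\int_\varepsilon^1\!\!\int_\varepsilon^1\frac{\psi_{s(u)}(s(v))}{s(v)}\,\frac{dv\,du}{u^2}.
$$

The ratio $\psi_{s(u)}(s(v))/s(v)$ equals $1-k(u,v)/2$ when $v<u$, and it equals $k(v,u)/2$ when $v>u$. We also have

$$
\rho+\int_\varepsilon^1\frac{u-\varepsilon}{u^2}\,du=\Lambda. \tag{5.2}
$$

After exchanging the names $u$ and $v$ in the region $v>u$, the lower bound on $A_{\mathsf G}$ becomes $B$. The integrand in the definition of $B$ is nonnegative, so $B\ge\Lambda$. Finally, $A_{\mathsf G}\le\mathbf E[T_{\mathsf G}]$ is Proposition 4.4 with $\pi=\mathsf G$. ∎

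### 5.3 Comparing the Integrals

**Lemma 5.4.** $\Delta\le\beta(\rho)B$.

*Proof.* **Step 1** (random blocks). Cut the real line into cells at the points of a rate-1 Poisson process. Group the points $v\in(\varepsilon,1)$ into *blocks* according to the cell that contains $\ln s(v)$. There are countably many blocks, and each is an interval because $s$ is monotonic. Points $v<u$ share a block with probability

$$
e^{-(\ln s(v)-\ln s(u))}=k(u,v).
$$

For a block with endpoints $p\le q$, let $y=\ln(q/p)$. Then

$$
\iint_{p<v<u<q}\frac{dv\,du}{u^2}=y-1+e^{-y},\qquad
\iint_{p<v<u<q}\frac{dv\,du}{v^2}=e^y-1-y .
$$

The values $y_i$ of the blocks sum to $\Lambda$. Taking expectations over the cuts gives

$$
\Delta=\frac12\,\mathbf E\Big[\sum_i(y_i-1+e^{-y_i})\Big],\qquad
B=\frac12\,\mathbf E\Big[\sum_i(e^{y_i}-e^{-y_i})\Big]. \tag{5.3}
$$

**Step 2** (equal blocks are worst). Write $\beta=\beta(\rho)$ and

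$$
f(y)=y-1+(1+\beta)e^{-y}-\beta e^y,
$$

so that $f(0)=0$. By (5.3), it suffices to show $\sum_if(y_i)\le0$ whenever $y_i\ge0$ and $\sum_iy_i=\Lambda$.

First fix a finite number of terms. Among the maximizers of $\sum_i f(y_i)$, choose one with the fewest nonzero terms. Suppose two nonzero terms differ, and write them as $y\pm d$ with $0<d<y$. We have

$$
f(y+d)+f(y-d)=2y-2+2\big((1+\beta)e^{-y}-\beta e^y\big)\cosh d .
$$

If the coefficient of $\cosh d$ is negative, replacing $d$ by $0$ increases the sum. Otherwise, replacing $d$ by $y$ removes a nonzero term without decreasing the sum. Both cases contradict our choice. So the nonzero terms are all equal, and the maximum is $nf(\Lambda/n)$ for some $n$. This is at most 0 by the definition of $\beta$.

For infinitely many terms, apply the finite case to $y_1,\dots,y_N,\sum_{i>N}y_i$ and let $N\to\infty$. The series converges absolutely because $f$ is Lipschitz on $[0,\Lambda]$. ∎

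*Proof of Theorem 5.1.* By (5.1) and Lemmas 5.3 and 5.4,

$$
\mathbf E[T_{\mathsf{MG}}]\le A_{\mathsf G}+\Delta\le A_{\mathsf G}+\beta(\rho)B\le(1+\beta(\rho))\,\mathbf E[T_{\mathsf G}].
$$

It remains to check that $h<0.17$. The function $y-1+1.17e^{-y}-0.17e^y$ vanishes at $0$. On $(0,\infty)$ it decreases, then increases, then decreases. Its one interior local maximum is at

$$
e^y=\frac{1+\sqrt{0.2044}}{0.34}\approx4.27090,
$$

where its value lies between $-0.0003$ and $-0.0002$. So the function is negative on $(0,\infty)$. ∎

At the same point $h>0.1699$, so $0.1699<\sup_\rho\beta(\rho)\le0.17$.

## 6 Upper Bounds on M-SERPT's and SERPT's Approximation Ratios

Let $\kappa=e/(e-1)\approx1.582$.

**Theorem 6.1.** *For every label–size distribution in the model of Section 2,*

$$
\begin{aligned}
\frac{\mathbf E[T_{\mathsf{MS}}]}{\mathbf E[T_{\mathsf G}]}&\le\rho+\min\Big\{1+\frac\kappa2,\ \frac{\rho}{\varepsilon\Lambda}\Big\}<2.8,\\
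\frac{\mathbf E[T_{\mathsf S}]}{\mathbf E[T_{\mathsf G}]}&\le\rho+\min\Big\{\kappa,\ \frac{\rho}{\varepsilon\Lambda}\Big\}<2.59 .
\end{aligned}
$$

Both bounds tend to 1 as $\rho\to0$. Both are also below (1.1) at every load. Indeed, with $z=\sqrt{1-\rho}$, the tangent to $4/(1+z)$ at $z=2/3$ gives

$$
\frac4{1+z}\ge3.36-1.44z>2.8-z^2=\rho+1.8 .
$$

We use one property of the SERPT rank. By right-continuity, the rank at $b=b_{\mathsf S}(a,r)$ is at least $r$ unless $b=\omega$. In either case,

$$
\overline F(b)\le m(b)/r. \tag{6.1}
$$

### 6.1 Waiting Time Bound

**Lemma 6.2.** *For $\pi\in\{\mathsf S,\mathsf{MS}\}$, we have $\mathbf E[T_\pi]\le A_\pi+\rho\,\mathbf E[T_{\mathsf G}]$.*

*Proof.* Both policies have the same $b_0=b_\pi(0,r)$. By (4.4), (6.1), and $\overline\rho_\pi\le1$,

$$
\mathbf P\{R_\pi>r\}=\mathbf E[\overline F(b_0)]\le\frac{\mathbf E[m(b_0)]}r=\frac{\overline\rho_\pi(r)-\varepsilon}r\le\rho\,\frac{\overline\rho_\pi(r)}r .
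$$

The function $\overline\rho_\pi(r)/r$ is the tail of the measure $\overline\rho_\pi(r)\,dr/r^2+\mu_\pi(dr)/r$. Since $g_\pi$ is nonnegative and nondecreasing, the tail bound implies

$$
\mathbf E[g_\pi(R_\pi)]\le\rho\int_0^\infty\frac{\tau_\pi(r)}{\overline\rho_\pi(r)}\,\frac{dr}{r^2}+\rho\int\frac{\tau_\pi(r)}r\,\nu_\pi(dr).
$$

The first integral is at most $\mathbf E[T_{\mathsf G}]$, by $\tau_\pi\le\tau_{\mathsf G}$ and Proposition 4.4. The second term is at most the term subtracted in (4.5). ∎

### 6.2 Cost Bound

**Lemma 6.3.** *For every $r$, both $H_{\mathsf S}(r)$ and $H_{\mathsf{MS}}(r)$ are at most $\rho$, and*

$$
H_{\mathsf S}(r)\le\kappa H_{\mathsf G}(r),\qquad
H_{\mathsf{MS}}(r)\le\kappa H_{\mathsf G}(r)+\Big(1-\frac\kappa2\Big)\big(\overline\rho_{\mathsf{MS}}(r)-\varepsilon\big).
$$

*Proof.* Fix a label. By (6.1), $c_{\mathsf S}(a,r)\le m(a)/r$. If $m(a)/r>\overline F(a)$, then $b_{\mathsf S}(a,r)=a$, so $c_{\mathsf S}(a,r)=\overline F(a)$. Therefore

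$$
c_{\mathsf S}(a,r)\le\min\{\overline F(a),\,m(a)/r\}. \tag{6.2}
$$

Together with (4.1), this gives the bounds by $\rho$.

We prove the other two bounds for each label separately. They are unaffected by rescaling sizes and thresholds together, so take $r=1$. Let

$$
\theta(a)=\min\Big\{1,\ \frac{e^a-1}{e-1}\Big\}.
$$

The expression $\theta'+1-\theta$ equals $\kappa$ on $(0,1)$ and $0$ on $(1,\infty)$. Since $\int_0^\infty\theta\overline F=\int_0^\infty\theta'm$, inequality (4.2) gives

$$
\int_0^\infty\big(\theta\overline F+(1-\theta)m\big)=\kappa\int_0^1m\ \le\ \kappa\int_0^\omega c_{\mathsf G}(a,1)\,da. \tag{6.3}
$$

**Step 1** (SERPT). By (6.2), $c_{\mathsf S}(a,1)$ is at most the integrand on the left of (6.3). Averaging over labels proves the SERPT bound.

**Step 2** (M-SERPT). Let $b_0=b_{\mathsf S}(0,1)$. By (4.1), the same pointwise bound holds for $c_{\mathsf{MS}}(a,1)$ when $a<b_0$. When $a\ge b_0$, the cost is $\overline F(a)$, which equals the integrand plus $(1-\theta(a))(\overline F(a)-m(a))$. For these ages, using (6.1) twice,

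$$
\overline F(a)-m(a)\le m(b_0)-m(a)\le a\,\overline F(b_0)\le a\,m(b_0).
$$

The extra cost is therefore at most

$$
m(b_0)\int_0^1a\,(1-\theta(a))\,da=\frac{e/2-1}{e-1}\,m(b_0)=\Big(1-\frac\kappa2\Big)m(b_0).
$$

Undo the rescaling and average over labels, using $\mathbf E[m(b_0)]=\overline\rho_{\mathsf{MS}}(r)-\varepsilon$. ∎

*Proof of Theorem 6.1.* By Lemma 6.2, it suffices to bound $A_\pi$. Recall from Lemma 5.3 that $\Lambda\le\mathbf E[T_{\mathsf G}]$, an inequality that also follows from [6, Theorem 5.8].

The measure $\nu_\pi$ has mass $\rho/\varepsilon$ and $H_\pi\le\rho$. So for both policies,

$$
A_\pi\le\rho+\frac{\rho^2}\varepsilon=\frac\rho\varepsilon\le\frac{\rho}{\varepsilon\Lambda}\,\mathbf E[T_{\mathsf G}].
$$

Lemma 6.3 and Proposition 4.4 give $A_{\mathsf S}\le\kappa\,\mathbf E[T_{\mathsf G}]$. For M-SERPT, (4.3) and (5.2) give

$$
\int(\overline\rho_{\mathsf{MS}}-\varepsilon)\,d\nu_{\mathsf{MS}}\le\int_\varepsilon^1\frac{v-\varepsilon}{v^2}\,dv\le\Lambda .
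$$

Hence $A_{\mathsf{MS}}\le\kappa\,\mathbf E[T_{\mathsf G}]+(1-\kappa/2)\Lambda\le(1+\kappa/2)\,\mathbf E[T_{\mathsf G}]$. ∎

## 7 Additional Implications

### 7.1 Performance of PSJF

When $L=X$, the Gittins rank is $X-a$ and the M-Gittins rank is $X$. The two policies are then SRPT and PSJF. Each conditional distribution is a point mass, so the regularity assumption holds automatically. Theorem 5.1 thus lowers the factor $3/2$ of [6].

**Corollary 7.1.** *In every M/G/1 with load $\rho<1$, PSJF with FCFS tie-breaking satisfies*

$$
\mathbf E[T_{\mathsf{PSJF}}]\le(1+\beta(\rho))\,\mathbf E[T_{\mathsf{SRPT}}]<1.17\,\mathbf E[T_{\mathsf{SRPT}}].
$$

### 7.2 Performance Achievable by Multilevel Policies

A *multilevel processor sharing* (MLPS) policy divides ages into intervals and gives priority to earlier intervals. Within each interval it uses FCFS, processor sharing, or foreground-background scheduling.

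Without labels, M-Gittins is such a policy. It uses FCFS where its rank is constant and foreground-background where its rank strictly increases. The same observation for M-SERPT gave a factor of 5 in [1, Section 6.2].

**Corollary 7.2.** *For unlabeled jobs under our regularity assumption, some MLPS policy is within a factor 1.17 of Gittins at every load.*

## 8 Lower Bound on M-Gittins's Approximation Ratio

**Theorem 8.1.** *For every $\rho\in(0,1)$, the supremum of $\mathbf E[T_{\mathsf{MG}}]/\mathbf E[T_{\mathsf G}]$ over the label–size distributions of Section 2 with load $\rho$ equals $1+\beta(\rho)$. It is approached with known sizes, so the factor $1+\beta(\rho)$ in Corollary 7.1 is also best possible.*

*Proof.* Let $n$ attain the maximum in $\beta(\rho)$. Split $(\varepsilon,1)$ into the intervals $I_j=(\varepsilon^{j/n},\varepsilon^{(j-1)/n})$ for $j=1,\dots,n$. For $K>1$, let

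$$
x(v)=Z\,K^j\,v^{-1/K}\qquad(v\in I_j),
$$

where $Z$ is chosen so that $\int_\varepsilon^1dv/x(v)=1$. Draw $V$ with density $1/x(v)$ and set $L=X=x(V)$. Then $\mathbf E[X]=\rho$. Since $x$ is strictly decreasing, $\overline\rho_{\mathsf G}(x(v))=v$, so $s_{\mathsf G}=x$ almost everywhere.

For this system, the inequalities we need become equalities.

- Worst future ranks are attained under both policies, so (5.1) is an equality.
- Sizes are known, so Lemma 4.2(c) is an equality and $R_{\mathsf G}=X$. Hence $A_{\mathsf G}=B$.
- In Step 1 of Lemma 5.3, a label greater than $r$ contributes exactly $r/2$, and other labels contribute 0. Since $x$ is strictly decreasing, $A_{\mathsf{MG}}-A_{\mathsf G}=\Delta$.

The mean response time ratio is therefore $1+\Delta/B$. As $K\to\infty$, $k(u,v)$ tends to 1 when $u$ and $v$ lie in the same $I_j$, and to 0 otherwise. By dominated convergence, $\Delta$ and $B$ tend to the expressions in (5.3) with $n$ deterministic blocks, each having $y_i=\Lambda/n$. So the ratio tends to $1+h(\Lambda/n)=1+\beta(\rho)$. Theorem 5.1 gives the matching upper bound. ∎

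## 9 Conclusion

In the M/G/1 of Section 2, forbidding a job's priority from ever improving costs less than 17% in mean response time, whatever the labels. M-Gittins achieves this, and known sizes are its worst case. Ranking jobs by expected remaining size, with or without a running maximum, also stays within a constant factor of optimal for all labels.

We do not claim that Theorem 6.1 is tight. Also, the examples in Theorem 8.1 use labels, so the worst-case ratio of M-Gittins for unlabeled jobs may be smaller.

## A Computing M-Gittins

Fix a label. The M-Gittins rank function is the generalized inverse of $r\mapsto b_{\mathsf G}(0,r)$. By Lemma 4.2(a), $b_{\mathsf G}(0,r)$ is an age at which a line of slope $-1/r$ supports the curve

$$
b\mapsto\Big(\int_0^b\overline F,\ \overline F(b)\Big)
$$

from below. The M-Gittins ranks are therefore the negative reciprocals of the slopes of this curve's lower convex hull.

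For support points $x_1<\dots<x_n$, with $x_0=0$, the standard stack algorithm finds the hull. For $i=1,\dots,n$:

1. Push the age interval $[x_{i-1},x_i)$, with work $W=(x_i-x_{i-1})\overline F(x_{i-1})$ and probability $P=\overline F(x_{i-1})-\overline F(x_i)$.
2. While the top interval's ratio $W/P$ is at most that of the interval beneath it, merge the two, adding their $W$ values and their $P$ values.

The rank on each surviving interval is its ratio $W/P$. There are $n$ pushes and fewer than $n$ merges, so the algorithm uses $O(n)$ arithmetic operations.

## B Deferred Proofs

*Proof of Lemma 4.2.* (a) Let $\phi_r(b)=\overline F(b)+\frac1r\int_a^b\overline F$. This function is right-continuous and lower semicontinuous on $[a,\omega]$, which is compact in the extended reals. So it attains its minimum. By Definition 2.1, an age $b<\omega$ has $\operatorname{rank}_{\mathsf G}(b)\ge r$ exactly when $b$ minimizes $\phi_r$ on $[b,\omega]$.

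Let $b^*=b_{\mathsf G}(a,r)$. Either $b^*=\omega$, or $b^*$ is a limit of ages $b\ge b^*$ with rank above $r$. By right-continuity, $b^*$ minimizes $\phi_r$ on $[b^*,\omega]$.

For $t>r$, every minimizer of $\phi_t$ on $[a,\omega]$ either equals $\omega$ or has rank at least $t$, so it lies in $[b^*,\omega]$. As $t\downarrow r$, $\phi_t\to\phi_r$ uniformly. Hence $\phi_r$ has the same minimum on $[a,\omega]$ as on $[b^*,\omega]$, namely $\phi_r(b^*)$. Taking $b=a$ gives the bound $\overline F(a)$.

(c) For every $b\ge a$,

$$
\phi_r(b)=\mathbf E\big[\mathbf 1\{X>b\}+(\min\{X,b\}-a)^+/r\ \big|\ L\big].
$$

The quantity inside is at least 1 if $X>b$, and it equals $(X-a)^+/r$ otherwise.

(b) By (a), $c_{\mathsf G}(a,r)$ is a minimum of affine functions of $1/r$. So it is concave in $1/r$, with derivative $\int_a^{b_{\mathsf G}(a,r)}\overline F$ almost everywhere. It tends to 0 as $r\to\infty$, because it is at most $m(a)/r$. Integrating the derivative gives the formula. The limit as $r\to0$ follows from (a) and (c). ∎

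*Proof of Proposition 4.4.* We follow the method of [4, 5]. Consider the system under Gittins. A job of age $a$ has *$r$-work* $\min\{X,b_{\mathsf G}(a,r)\}-a$. Let $W_r$ be the total $r$-work present.

Given the scheduler's observations, a job's expected $r$-work is $\big(\int_a^{b_{\mathsf G}(a,r)}\overline F\big)/\overline F(a)$. By Lemma 4.2(b), this integrates to 1 against $dr/r^2$. Summing over the jobs present and applying Little's law gives WINE:

$$
\mathbf E[T_{\mathsf G}]=\int_0^\infty\mathbf E[W_r]\,\frac{dr}{r^2}.
$$

The process $W_r$ decreases at rate at most 1. It jumps up whenever a job begins a maximal stretch of ages with rank at most $r$, and the jump $J$ is the service the job needs in that stretch. Since $W_r$ is zero at both ends of a busy period, tracking $W_r^2/2$ over the busy period gives

$$
\int W_r\,dt\ \ge\ \sum_{\text{jumps}}\Big(J\,W_r^-+\frac{J^2}2\Big),
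$$

where $W_r^-$ is the value just before the jump.

For each job, the sum of $J^2/2$ has mean $\tau_{\mathsf G}(r)$. The jump at its arrival has mean $1-\overline\rho_{\mathsf G}(r)$ and is independent of the state it finds. Drop the terms $JW_r^-$ for all other jumps. By the renewal-reward theorem and the fact that Poisson arrivals see time averages,

$$
\mathbf E[W_r]\ge(1-\overline\rho_{\mathsf G}(r))\,\mathbf E[W_r]+\tau_{\mathsf G}(r).
$$

Hence $\mathbf E[W_r]\ge\tau_{\mathsf G}(r)/\overline\rho_{\mathsf G}(r)\ge\tau_{\mathsf G}(r)/\overline\rho_\pi(r)$, which also holds trivially if $\mathbf E[W_r]=\infty$. This proves the inequality in the proposition.

For the equality, Lemma 4.2(b) gives $H_{\mathsf G}(r)=\int_r^\infty\tau_{\mathsf G}(t)\,dt/t^2$ and $H_{\mathsf G}(0+)=\rho$. Write $1/\overline\rho_\pi(r)=1+\nu_\pi((0,r])$ and apply Tonelli's theorem. ∎
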